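# Chebyshev-Edgeworth Expansions in Random Dimension Without Cramér's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete data, the one-term Chebyshev-Edgeworth expansion of a length, distance or angle in dimension $m$ can have an error of order $m^{-1/2}$, as large as the correction term. We show that a random dimension removes this obstruction. We consider a smooth full-rank function of the mean of $N$ i.i.d. vectors having all moments, scaled by $\sqrt N$, where $N$ is independent of the data. Let $N$ be of order $n$ and either negative binomial with shape $r>1$ or discrete Pareto-like. Then the expansion holds with error $O(n^{-3/4})$, uniformly over convex sets containing a fixed ball around the origin. The distribution of the data need not be smooth. For Bernoulli data the exponent $3/4$ is optimal, also for every other law of $N$ with mass bounded below on $[n,2n]$ and $\mathbb EN^{-1}=o(n^{-3/4})$. The error is $O(n^{-1})$ if the centered summands lie in a lattice. For centered ellipsoids it is $O(n^{-1})$ as soon as there are three degrees of freedom, while five are needed when $N$ is not random.

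**Keywords:** HDLSS data · Random dimension · Chebyshev-Edgeworth expansions · Discrete distributions · Convex sets · Exponential sums

## 1 Geometric Statistics of Non-Gaussian Vectors

We study the geometry of a high-dimensional sample whose coordinates may be discrete and whose dimension is random.

Let $\mathbf X_1,\dots,\mathbf X_k\in\mathbb R^m$ have entries that are independent copies of a random variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. In the high-dimension low-sample-size (HDLSS) setting, $k$ stays fixed and $m$ grows. Hall, Marron and Neeman [11] found that the sample is then approximately the vertex set of a regular simplex. Their three statistics are the **length** $\|\mathbf X_i\|$, the **distance** $\|\mathbf X_i-\mathbf X_j\|$ and the **angle** $\theta_{ij}$ between $\mathbf X_i$ and $\mathbf X_j$. All three are functions of the Gram matrix $G_m$, which is a sum of $m$ i.i.d. matrices.

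For Gaussian $\xi$, Christoph and Ulyanov [5, 6] expanded the distributions of these statistics when $m$ is replaced by an independent random variable. They considered two laws:

i) the shifted negative binomial law, with $r>0$,
$$\mathbb P(N_n(r)=m)=\frac{\Gamma(m+r-1)}{\Gamma(m)\Gamma(r)}\,n^{-r}\Big(1-\frac1n\Big)^{m-1},\qquad m\ge1;$$

ii) the discrete Pareto-like law, with $s>0$,
$$\mathbb P(N_n(s)\le m)=\Big(\frac m{s+m}\Big)^n,\qquad m\ge 1.$$

Their tool is the transfer theorem of Bening, Galieva and Korolev [1]. It starts from an expansion for each fixed $m$ and averages the absolute values of the remainders. Such expansions hold under Cramér's condition, see Bhattacharya and Ghosh [2], but this condition excludes all discrete data. For lattice data the remainder can have exact order $m^{-1/2}$, see Esseen [8]. The transfer theorem then gives no more than the Berry-Esseen rate.

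We prove that the remainders for different $m$ cancel, whatever the distribution of the data. We assume that all moments are finite, that the statistic is a smooth full-rank function of the mean, and that it is scaled by $\sqrt{N_n}$. For $N_n(r)$ with $r>1$ and for $N_n(s)$ the results are as follows.

- The one-term expansion has error $O(n^{-3/4})$, uniformly over convex sets containing a fixed ball around the origin. The exponent $3/4$ is optimal.
- If the centered summands lie in a lattice, the error on these sets is $O(n^{-1})$.
- On centered ellipsoids with at least three degrees of freedom the error is $O(n^{-1})$, for every distribution.

The upper bounds are proved for an arbitrary law of the dimension, in terms of the variation of its probabilities. They apply equally to samples of random size.

For a fixed number of summands, Götze and Zaitsev [9] proved the rate $O(m^{-1})$ for quadratic forms with at least five degrees of freedom, and five is the smallest possible number. Klartag and Sodin [12] obtained this rate for sums with random weights. Puchkin and Ulyanov [13] used such weights to construct modified test statistics with rate $m^{-1}$ up to logarithms. Here the statistic is not modified. Decrouez and Hall [7] showed that suitably unequal sample sizes can reduce the lattice error of a sum of several means to $o(m^{-1/2})$. For lattice data and ellipsoids our problem is related to counting lattice points in a paraboloid, see Chamizo and Pastor [4]. We use Esseen's Fourier method [8] and van der Corput's estimates [10]. The lower bound is an $L^2$ argument in the spirit of Roth [14].

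Section 2 states the cancellation property for non-random dimensions. Section 3 contains a transfer inequality and three lemmas. The main results are given in Sect. 4 and applied to the geometric statistics in Sect. 5. They are proved in Sect. 6.

## 2 Approximation for Statistics of $m$-Dimensional Vectors

**Assumption A.** *The vectors $Y,Y_1,Y_2,\dots\in\mathbb R^d$ are i.i.d., with mean zero, nonsingular covariance matrix $V$ and finite moments of all orders. The Borel map $H:\mathbb R^d\to\mathbb R^q$ is three times continuously differentiable near $0$, $H(0)=0$, and $H'(0)$ has rank $q$.*

Put
$$S_m=Y_1+\dots+Y_m,\qquad W_m=\sqrt m\,H(S_m/m).$$
After an invertible linear change of $Y$ we may assume that
$$H(y)=y'+B(y)+O(|y|^3),\qquad y=(y',y'')\in\mathbb R^q\times\mathbb R^{d-q},$$
where $B$ is a quadratic map. Let $\varphi_V$ be the centered normal density with covariance $V$, and let $\Phi_\Sigma$ be its marginal law on $\mathbb R^q$. The formal one-term expansion of $\mathbb P(W_m\in K)$ is
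$$\Psi_m(K)=\Phi_\Sigma(K)+\frac{Q(K)}{\sqrt m},\qquad Q(K)=-\int_{y'\in K}\Big(\tfrac16\,\mathbb E(Y\cdot\nabla)^3\varphi_V+\operatorname{div}\big(\varphi_V\,(B,0)\big)\Big)dy. \tag{1}$$
The integrand is odd, so $Q(K)=0$ if $K=-K$.

For $\rho>0$ let $\mathcal K_\rho$ be the class of convex Borel subsets of $\mathbb R^q$ containing $\{|w|\le\rho\}$. The constants $c,C$, and those implied by $O$ and $\lesssim$, depend only on $H$, $\rho$, a lower bound for the eigenvalues of $V$, and upper bounds for finitely many moments of $Y$. Under the next assumption they may depend on the law of $Y$.

**Assumption B.** *The centered vector $Y$ takes its values in a discrete subgroup of $\mathbb R^d$.*

For example, this holds for $Y=X-\mathbb EX$ if $X$ has integer coordinates and a rational mean.

Let $f$ be the characteristic function of $Y$. Fix a spherically symmetric random vector $Z\in\mathbb R^d$, independent of everything else. We require its density to be a Schwartz function and its characteristic function $f_Z$ to vanish outside a small ball $\{|t|\le c\}$. The following fact is standard.

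**Proposition 1.** *Under Assumption A, uniformly over all Borel sets $K$,*
$$\mathbb P\big(\sqrt m\,H((S_m+Z)/m)\in K\big)=\Psi_m(K)+O(m^{-1}).$$

*Proof.* By [3, Sect. 9], for $|t|\le c\sqrt m$ the function
$$f^m(t/\sqrt m)-e^{-t\cdot Vt/2}\big(1+\mathbb E(it\cdot Y)^3/(6\sqrt m)\big)$$
and its derivatives up to order $d+1$ are $O(m^{-1}e^{-c|t|^2})$. The function $f_Z(t/\sqrt m)-1$ and its derivatives are $O((1+|t|^2)/m)$. The $L^1$ norm of a function is bounded by the $L^1$ norms of the derivatives of its Fourier transform up to order $d+1$, see [3, Lemma 11.6]. Hence the density of $(S_m+Z)/\sqrt m$ is within $O(m^{-1})$ in $L^1$ of $\varphi_V-\mathbb E(Y\cdot\nabla)^3\varphi_V/(6\sqrt m)$.

On $|v|\le m^{1/8}$ and for large $m$, the map $v\mapsto(\sqrt mH(v/\sqrt m),v'')$ is injective. It equals $v+m^{-1/2}(B(v),0)$ up to $O(|v|^3/m)$, with error $O(|v|^2/m)$ in the derivative. Changing variables and integrating out $v''$ gives (1), as in [2]. □

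Without $Z$ this statement is false for lattice data. Our basic result is that the errors cancel in $m$. For an interval of integers $I\subset[n,2n)$ put
$$E_I(K)=\sum_{m\in I}\big(\mathbb P(W_m\in K)-\Psi_m(K)\big).$$
Termwise, the Berry-Esseen rate would give only $O(n^{1/2})$.

**Proposition 2.** *Let Assumption A hold.*

(i) *For $K\in\mathcal K_\rho$ we have $|E_I(K)|\le Cn^{1/4}$.*

(ii) *If Assumption B also holds, then $|E_I(K)|\le C$ for $K\in\mathcal K_\rho$.*

(iii) *Let $K=\{|w|\le x\}$. If $q\ge3$ and $x>0$, then $|E_I(K)|\le C$. If $q=2$ and $x\ge\rho$, then $|E_I(K)|\le C\log(2n)$.*

## 3 Auxiliary Propositions

Let $N$ be a random positive integer, independent of the data, and let $\pi_m=\mathbb P(N=m)$. For a nondecreasing positive weight $w$ put
$$\mathcal V(N;w)=\sum_{m\ge1}w(m)\Big(\frac{\pi_m}m+|\pi_m-\pi_{m+1}|\Big).$$
We write $\mathcal V_{1/4}$, $\mathcal V_0$ and $\mathcal V_{\log}$ for the weights $m^{1/4}$, $1$ and $\log(2m)$.

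**Proposition 3.** *Let $(e_m)$ be a bounded sequence with $|\sum_{m\in I}e_m|\le w(n)$ for all $n$ and all intervals $I\subset[n,2n)$. Then $|\sum_m\pi_me_m|\le2\,\mathcal V(N;w)$.*

*Proof.* By partial summation, the block $n\le m<2n$ contributes at most $w(n)(\min\pi_m+2\sum|\pi_m-\pi_{m+1}|)$. On this block $\min\pi_m\le2\sum\pi_m/m$. Sum over $n=1,2,4,\dots$ □

The first two lemmas are variants of estimates of Esseen [8].

**Lemma 1.** *Let $\mu$ be a finite measure on $\mathbb R$ with distribution function $F$ and Fourier transform $\hat\mu$. For $T\ge1$ put*
$$a=\int_{-T}^T|\hat\mu(\tau)|\,d\tau,\qquad b=\int_{-T}^T\min(|\tau|,|\tau|^{-1})\,|\hat\mu(\tau)|\,d\tau .$$
*Then for $v\in\mathbb R$ and $\eta\ge0$,*
$$|F(v)+F(-v)-2F(0)|+\sup_x\mu([x-\eta,x+\eta])\lesssim(1+v^2)\,b+(\eta+T^{-1})\,a .$$

*Proof.* Take a Schwartz probability density $k$ that is positive on $[-1,1]$ and has Fourier transform supported in $[-1,1]$. Put $k_T(x)=Tk(Tx)$. The density of $\mu*k_T$ is at most $a$. So every interval of length $1/T$ has $\mu$-measure $O(a/T)$. This bounds the supremum and gives $|F-F*k_T|\lesssim a/T$. By Fourier inversion, the second difference of $F*k_T$ is at most $\int_{-T}^T(1-\cos\tau v)|\hat\mu(\tau)|\,|\tau|^{-1}d\tau\lesssim(1+v^2)b$. □

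From now on $n$ is large, and
$$R=\sqrt n,\qquad D(t)=\exp\{-n(1-|f(t)|)/4\},\qquad \Pi(u)=(1+|u|^2/n)^\kappa .$$
The positive integer $\kappa$ will be chosen depending only on $d$.

**Lemma 2.** *The integral of $D$ over any unit cube in $\mathbb R^d$ is $O(R^{-d})$.*

*Proof.* The function $g(t)=(1-|f(t)|^2)^{1/2}$ equals $2^{-1/2}\|e^{it\cdot(Y_1-Y_2)}-1\|_{L^2}$. Hence it is even and subadditive. Also $g(t)\ge c|t|$ for $|t|\le c$. On a closed ball of diameter $c$, let $t_0$ minimize $g$. Then $g(t)\ge g(t-t_0)/2\ge c|t-t_0|/2$ on this ball. Since $1-|f|\ge g^2/2$, the integral of $D$ over the ball is $O(R^{-d})$. □

The next lemma is where the summation over $m$ is used.

**Lemma 3.** *For $t\in\mathbb R^d$ and $|\tau|\le c_0R$,*
$$\Big|\sum_{m\in I}e^{-i\tau\sqrt m}\;\mathbb E\,\Pi(S_m)e^{it\cdot S_m}\Big|\lesssim n\,(1+R|\tau|)^{-\beta}D(t),$$
*with $\beta=1/2$ and $c_0=1$. Under Assumption B this holds with $\beta=1$ and some $c_0\in(0,1]$.*

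*Proof.* Put $\delta=1-|f(t)|$. Choose a real $\vartheta$ such that $f_0=e^{-i\vartheta}f(t)$ satisfies $|1-f_0|\lesssim\delta$. In general we take $\vartheta=\arg f(t)$. The derivatives of $f$ are bounded, and
$$|\nabla f(t)|=|\mathbb E\,Y(e^{it\cdot Y}-e^{i\vartheta})|\lesssim(1-\operatorname{Re}f_0)^{1/2}\lesssim\delta^{1/2}.$$
The expectation in the lemma is a linear combination of terms $R^{-j}\partial^\alpha(f^m)(t)$ with $j=|\alpha|\le2\kappa$. Each is a sum of terms
$$e^{im\vartheta}R^{-j}\,m(m-1)\cdots(m-j_1-j_2+1)\,f_0^{\,m-j_1-j_2}\,c(t),$$
where $j_1+2j_2\le j$ and $|c(t)|\lesssim\delta^{j_1/2}$. Here $j_1$ counts the first derivatives of $f$ and $j_2$ the higher ones. So the expectation equals $e^{im\vartheta}c_m$ with
$$|c_m|+n|c_{m+1}-c_m|\lesssim(1+n\delta)^{\kappa+1}e^{-n\delta/2}\lesssim D(t).$$
By partial summation it suffices to bound $\sum e^{i\phi(m)}$, with $\phi(m)=m\vartheta-\tau\sqrt m$, over subintervals of $I$. The bound $n$ is trivial.

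Van der Corput's estimate [10, Theorem 2.2] gives $O(n\lambda^{1/2}+\lambda^{-1/2})$ when $|\phi''|\asymp\lambda$. Here $\lambda=|\tau|R^{-3}$, so for $|\tau|\le R$ we get $O(n(R|\tau|)^{-1/2})$.

Now let Assumption B hold. The set $\mathcal L=\{h:|f(h)|=1\}$ is a discrete group. It contains a lattice on which $f=1$, with some finite index $l$. For $h\in\mathcal L$ we have $f(h+t)=f(h)f(t)$, and so $f(h)^l=1$. Let $h\in\mathcal L$ be nearest to $t$. By periodicity and compactness, $\delta\ge c|t-h|^2$. Since $\mathbb EY=0$, also $|1-f(t-h)|\lesssim|t-h|^2$.

We may therefore take $\vartheta=\arg f(h)\in(2\pi/l)\mathbb Z$. For $|\tau|\le R/l$, the derivative $\phi'$ is monotone and stays at distance at least $|\tau|/(3R)$ from $2\pi\mathbb Z$. The Kusmin-Landau inequality [10, Theorem 2.1] bounds the sum by a constant times the reciprocal of this distance. This is $O(n(R|\tau|)^{-1})$. □

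## 4 The Random Dimension $N$ Has an Arbitrary Distribution

**Theorem 1.** *Let Assumption A hold and let $N$ be independent of the data. Then*
$$\sup_{K\in\mathcal K_\rho}\big|\mathbb P(W_N\in K)-\Phi_\Sigma(K)-Q(K)\,\mathbb EN^{-1/2}\big|\le C\,\mathcal V_{1/4}(N).$$
*If Assumption B also holds, the right-hand side can be replaced by $C\,\mathcal V_0(N)$.*

**Theorem 2.** *Let Assumption A hold and let $N$ be independent of the data. If $q\ge3$, then*
$$\sup_{x>0}\big|\mathbb P(|W_N|\le x)-\Phi_\Sigma(\{|w|\le x\})\big|\le C\,\mathcal V_0(N).$$
*If $q=2$, the supremum over $x\ge\rho$ is at most $C\,\mathcal V_{\log}(N)$.*

Replacing $H$ by an invertible linear image extends Theorem 2 to centered ellipsoids.

For the lower bound, let $U_m$ be binomial with parameters $m$ and $p$, and let $\sigma_p^2=p(1-p)$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, put
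$$\mathcal E(N,p)=\sup_{1<x<2}\Big|\mathbb P\Big(\frac{U_N-Np}{\sigma_p\sqrt N}\le x\Big)-\Phi(x)-\frac{(1-2p)(1-x^2)\varphi(x)}{6\sigma_p}\,\mathbb EN^{-1/2}\Big|.$$
Theorem 1 gives $\mathcal E(N,p)\lesssim\mathcal V_{1/4}(N)$, uniformly for $p$ in compact subsets of $(0,1)$.

**Theorem 3.** *Let $N_n$ be any random dimensions, independent of the data, such that*
$$\liminf_{n\to\infty}\mathbb P(n\le N_n\le2n)>0\qquad\text{and}\qquad\mathbb EN_n^{-1}=o(n^{-3/4}).$$

(i) *For every open interval $\mathcal P\subset(0,1)$,*
$$\liminf_{n\to\infty}\;n^{3/4}\sup_{p\in\mathcal P}\mathcal E(N_n,p)>0 .$$

(ii) *Let $\eta_n>0$ and $\eta_n\to0$. For all $p$ in a dense $G_\delta$ subset of $(0,1)$, we have $\mathcal E(N_n,p)>\eta_nn^{-3/4}$ for infinitely many $n$.*

*Remark 1.* The condition on the origin cannot be dropped from Theorem 1. For $Y=\pm1$ and the dimensions of Sect. 5, $S_N/\sqrt N$ has an atom of order $n^{-1/2}$ at zero.

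*Remark 2.* The cancellation comes from the curvature of $m\mapsto\sqrt m$. The other two scalings in [6], which lead to Student and Laplace limits, replace this curve by straight lines. The analogue of Theorem 1 then fails. For $Y=\pm1$, the variable $S_N/\sqrt n$ lies in $n^{-1/2}\mathbb Z$. If $p+\sigma_p/\sqrt n=1/2$, the variable $\sqrt n\,(U_N/N-p)/\sigma_p$ has an atom of order $n^{-1/2}$ at $1$.

## 5 The Random Dimension Is Negative Binomial or Discrete Pareto-Like

In this section $N_n$ is either $N_n(r)$ with $r>1$ or $N_n(s)$ with $s>0$. Constants may also depend on $r$ or $s$.

Both laws are unimodal. In the first case $\pi_{m+1}/\pi_m$ decreases. In the second case $\pi_m$ is the integral over $[m-1,m]$ of the unimodal function $ns\,t^{n-1}(s+t)^{-n-1}$. For a unimodal law and any of our three weights, partial summation gives
$$\mathcal V(N;w)\lesssim\max_mw(m)\pi_m+\mathbb E\,[w(N)/N].$$
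Moreover, $\pi_m\lesssim m^{r-1}n^{-r}e^{-m/n}$ in the first case and $\pi_m\lesssim nm^{-2}e^{-cn/m}$ in the second. Hence
$$\mathcal V_{1/4}(N_n)\lesssim n^{-3/4},\qquad\mathcal V_0(N_n)\lesssim n^{-1},\qquad\mathcal V_{\log}(N_n)\lesssim n^{-1}\log(2n). \tag{2}$$
In both cases $N_n/n$ has a limit law with positive density on $(0,\infty)$, see [6]. So Theorem 3 applies, and the rate $n^{-3/4}$ is optimal for these dimensions.

We return to the sample $\mathbf X_1,\dots,\mathbf X_k$, with $k\ge2$. Put
$$\sigma^2=\operatorname{Var}(\xi^2),\qquad\lambda_3=\mathbb E(\xi^2-1)^3/\sigma^3,\qquad d_m=\|G_m^{1/2}-\sqrt m\,\mathrm I_k\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. For $m\ge k$, $d_m^2$ is the minimum of $\sum_i\|\mathbf X_i-\sqrt m\,\mathbf e_i\|^2$ over orthonormal systems $\mathbf e_1,\dots,\mathbf e_k$. It is thus the squared distance from the sample to the nearest copy of the limiting simplex.

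**Theorem 4.** *Let $\xi$ have all moments, let $\sigma>0$, and let the vectors have dimension $N_n$. The following statements hold uniformly in $|x|\ge\rho$, with $x>0$ in (iii).*

(i) **Length:**
$$\mathbb P\Big(\tfrac2\sigma\big(\|\mathbf X_1\|-\sqrt{N_n}\big)\le x\Big)=\Phi(x)+\varphi(x)\Big(\frac{\sigma x^2}4-\frac{\lambda_3(x^2-1)}6\Big)\mathbb EN_n^{-1/2}+O(n^{-3/4}).$$
*The same holds for the **distance** $\|\mathbf X_1-\mathbf X_2\|/\sqrt2$, with $\sigma$ and $\lambda_3$ computed for $(\xi_1-\xi_2)/\sqrt2$, where $\xi_1,\xi_2$ are independent copies of $\xi$.*

(ii) **Angle:**
$$\mathbb P\Big(\sqrt{N_n}\,\big(\tfrac\pi2-\theta_{12}\big)\le x\Big)=\Phi(x)-\frac{(\mathbb E\xi^3)^2(x^2-1)\varphi(x)}6\,\mathbb EN_n^{-1/2}+O(n^{-3/4}).$$

(iii) **All angles:**
$$\mathbb P\Big(\sqrt{N_n}\,\max_{i<j}\big|\theta_{ij}-\tfrac\pi2\big|\le x\Big)=(2\Phi(x)-1)^{k(k-1)/2}+O(n^{-3/4}).$$

*If $\xi$ is proportional to an integer-valued variable with rational variance, these errors are $O(n^{-1})$. Without this condition we have:*

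(iv) **Distance to the simplex:** *with independent chi-square variables,*
$$\sup_{x>0}\Big|\mathbb P(d_{N_n}^2\le x)-\mathbb P\Big(\tfrac{\sigma^2}4\chi^2_k+\tfrac12\chi^2_{k(k-1)/2}\le x\Big)\Big|=O(n^{-1}).$$

*Remark 3.* For Gaussian entries the coefficient in (i) is $(4-x^2)/(6\sqrt2)$. In [6, formula (14)] it is printed with the opposite sign.

*Remark 4.* Consider Pearson's statistic or the likelihood ratio statistic for a fixed multinomial law with at least four cells of positive probability. By the Morse lemma, both have the form $|W_m|^2$. For sample size $N_n$, Theorem 2 and (2) show that their chi-square approximation has error $O(n^{-1})$.

## 6 Proofs of Main Results

Theorems 1 and 2 follow from Propositions 2 and 3. We first prove Proposition 2.

Put $\epsilon=1/20$. Let $g_m(u)$ be the indicator of $mH(u/m)\in\sqrt m\,K$, and put
$$\Delta_m(u,z)=g_m(u+z)+g_m(u-z)-2g_m(u).$$
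By Proposition 1 and the symmetry of $Z$,
$$E_I(K)=-\tfrac12\sum_{m\in I}\mathbb E\Delta_m(S_m,Z)+O(1).$$
The events $|S_m|>R^{1+\epsilon}$ and $|Z|>R^\epsilon$ have probability $O(n^{-2})$. Call a point $u$ *relevant* if $|u|\le R^{1+\epsilon}$ and $\Delta_m(u,z)\ne0$ for some $m\in I$ and $|z|\le R^\epsilon$.

We shall construct families of functions $A\ge0$ whose sum, or integral, is at most $1$ everywhere and equals $1$ at relevant points. It then suffices to bound the sum, or integral, of
$$\mathcal R(A)=\Big|\sum_{m\in I}\mathbb E\,A(S_m)\,\Delta_m(S_m,Z)\,\mathbb I\{|Z|\le R^\epsilon\}\Big|.$$

If $1\le M\lesssim R^\epsilon$, $|u|\lesssim MR$ and $|h|\le R^\epsilon$, then Taylor's formula gives
$$mH((u+h)/m)=u'+h'+B(u+h)/m+O(M^3/R). \tag{3}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$.

### 6.1 Proof of Proposition 2 (i) and (ii)

Let $\gamma(w)=\inf\{t>0:w\in tK\}$, and extend $\gamma$ to $\mathbb R^d$ by $\gamma(u)=\gamma(u')$. This function is convex, positively homogeneous and Lipschitz with constant $1/\rho$. We have $g_m(u)=1$ if $\gamma(mH(u/m))<\sqrt m$, and $g_m(u)=0$ if the reverse strict inequality holds. By (3), relevant points satisfy $\gamma(u)=\sqrt m+O(R^{2\epsilon})$.

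We cut space into tubes of unit width along rays. Homogeneity and convexity make $\gamma$ almost linear on a typical tube.

**Step 1: tubes.** Choose a smooth $\psi\ge0$, constant near $0$ and supported in $[-1,1]$, with $\int_{\mathbb R^{d-1}}\psi(|v|)dv=1$. For $|u|\ge1$,
$$\int_{S^{d-1}}\psi\big(|u-(\omega\cdot u)\omega|\big)\,(\omega\cdot u)_+\,|u|^{d-2}\,d\omega=1. \tag{4}$$
Indeed, if $v$ is the projection of $\omega$ onto $u^\perp$, the integral becomes $\int_{|v|<1}\psi(|u||v|)|u|^{d-1}dv$. For $d=1$ we use counting measure and $\psi(0)=1$.

Let $\Omega=\{\omega:\gamma(\omega)\ge R^{-\epsilon}/2\}$. For $\omega\in\Omega$ put $y=\omega/\gamma(\omega)$ and $M=1+|y|$, so that $|y|\ge\rho$ and $M\lesssim R^\epsilon$. Write $u=\lambda y+u_0$ with $u_0\perp\omega$, and define
$$A_\omega(u)=\chi(\lambda/R)\,\psi(|u_0|)\,(\omega\cdot u)\,|u|^{d-2}.$$
At a relevant point, the integrand of (4) vanishes unless $\omega\in\Omega$ and $\lambda/R\in[1/2,2]$. So $(A_\omega)_{\omega\in\Omega}$ is a family of the required kind.

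**Step 2: linearization.** Let $\nu$ be a subgradient of $\gamma$ at $y$. Then $\nu''=0$, $\nu\cdot y=1$ and $|\nu|\le1/\rho$. Put
$$\zeta_m(u)=\nu\cdot u+\nu'\cdot B(y)-\sqrt m .$$
Fix $|z|\le R^\epsilon$, and let $J=M^2+|z|$, $h\in\{0,z,-z\}$ and $u\in\operatorname{supp}A_\omega$. By (3), both quantities
$$\gamma\big(mH((u+h)/m)\big)-\sqrt m\qquad\text{and}\qquad\zeta_m(u)+\nu\cdot h \tag{5}$$
equal $\lambda-\sqrt m+O(J)$. So they have the same sign if $|\lambda-\sqrt m|>C_1J$, for a large constant $C_1$.

Otherwise $\lambda^2/m=1+O(J/R)$, and therefore $B(u+h)/m=B(y)+O(J^2/R)$. The difference of the quantities (5) is then
$$\tilde\gamma(\lambda y+v)+O(J^2/R),\qquad v=u_0+h+(B(y),0),\quad|v|\le C_2J,$$
where $\tilde\gamma(u)=\gamma(u)-\nu\cdot u$. The function $\tilde\gamma$ is nonnegative and sublinear, and it vanishes on the ray through $\omega$. As $\lambda|y|\ge\rho R/4$, we get $\tilde\gamma(\lambda y+v)\le\tilde\gamma(\rho R\omega/4+v)$.

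Write $\Delta_h\gamma(u)=\gamma(u+h)+\gamma(u-h)-2\gamma(u)$, and let $e_i$ be the coordinate vectors. The ball $|v|\le C_2J$ lies in the convex hull of the points $\pm\sqrt d\,C_2Je_i$. Hence
$$0\le\tilde\gamma(\lambda y+v)\le\Theta(\omega,J):=\sum_{i=1}^d\Delta_{\sqrt d\,C_2Je_i}\gamma(\rho R\omega/4).$$
We have proved that
$$g_m(u+h)=\mathbb I\{\zeta_m(u)+\nu\cdot h\le0\}\quad\text{unless}\quad|\zeta_m(u)+\nu\cdot h|\le\eta:=\Theta(\omega,J)+CJ^2/R. \tag{6}$$

The quantity $\Theta$ is small on average. By homogeneity and convexity, $\Delta_h\gamma(\omega)\le\Delta_{2h}\gamma(t\omega)$ for $1\le t\le2$. On a line parallel to $h$, the integral of $\Delta_{2h}\gamma$ is $|2h|^2$ times the total increase of the slope of $\gamma$. That increase is at most $2/\rho$. Therefore
$$\int_{S^{d-1}}\Delta_h\gamma(\omega)\,d\omega\le\int_{1\le|u|\le2}\Delta_{2h}\gamma(u)\,du\lesssim|h|^2 .$$
After scaling, $\int\Theta(\omega,J)d\omega\lesssim J^2/R$ for each fixed $J$. The function $\Theta$ is nondecreasing in $J$. Splitting $\Omega$ according to the dyadic size of $M$ and taking $2\kappa>d+4$, we obtain
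$$\int_\Omega M^{d-2\kappa}\,\eta\,d\omega\lesssim(1+|z|^2)/R. \tag{7}$$

**Step 3: Fourier estimate on a tube.** Define a finite measure on $\mathbb R$ by
$$\mu_\omega(\cdot)=\sum_{m\in I}\mathbb E\,A_\omega(S_m)\,\mathbb I\{\zeta_m(S_m)\in\cdot\}.$$
Write $A_\omega(u)=\Pi(u)\int\alpha(t)e^{it\cdot u}dt$. In the variables $(\lambda/R,u_0)$, the function $A_\omega/\Pi$ has bounded support, and its derivatives are $O(R^{d-1}M^{d-1-2\kappa})$. The Jacobian is $R|y|\ge1$. Integration by parts gives
$$|\alpha(t)|\lesssim R^dM^{d-2\kappa}(1+R|y\cdot t|)^{-2}(1+|t|)^{-d-1}.$$
Take $T=c_0R$. By Lemma 3, for $|\tau|\le T$,
$$|\hat\mu_\omega(\tau)|\lesssim n(1+R|\tau|)^{-\beta}\int|\alpha(t-\tau\nu)|\,D(t)\,dt .$$
Since $y\cdot\nu=1$, for every integer $j$,
$$\int_j^{j+1}|\alpha(t-\tau\nu)|\,d\tau\lesssim R^{d-1}M^{d-2\kappa}(1+|t-j\nu|)^{-d-1}.$$
Lemma 2 now yields
$$\int_{[j,j+1]\cap[-T,T]}(1+R|\tau|)^\beta\,|\hat\mu_\omega(\tau)|\,d\tau\lesssim RM^{d-2\kappa}.$$
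Sum over $j$, using $\sum_{1\le j\le T}(Rj)^{-\beta}\lesssim1$ and $|\tau|(1+R|\tau|)^{-\beta}\le R^{-\beta}$ for $|\tau|\le1$. The quantities of Lemma 1 satisfy
$$a\lesssim RM^{d-2\kappa},\qquad b\lesssim R^{1-\beta}M^{d-2\kappa}.$$

**Step 4: conclusion.** By (6) and Lemma 1 with $v=\nu\cdot z$,
$$\Big|\sum_{m\in I}\mathbb E\,A_\omega(S_m)\Delta_m(S_m,z)\Big|\lesssim M^{d-2\kappa}\big((1+|z|^2)R^{1-\beta}+R\eta\big).$$
Integrate over $\omega$ using (7), and then over the law of $Z$. This gives $|E_I(K)|\lesssim R^{1-\beta}$. The choices $\beta=1/2$ and $\beta=1$ prove (i) and (ii). □

### 6.2 Proof of Proposition 2 (iii)

For $x>R^\epsilon$, both $\mathbb P(|W_m|>x)$ and the corresponding normal probability are $O(n^{-2})$. If $q\ge3$, the ball of radius $R^{-2/3}$ has normal measure $O(n^{-1})$, so smaller radii are covered by monotonicity. We may thus assume that $R^{-2/3}\le x\le R^\epsilon$. Put $\ell=xR\ge R^{1/3}$.

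**Step 1: localization.** Introduce coordinates $\varrho>0$, $\theta\in S^{q-1}$ and $v\in\mathbb R^{d-q}$ by
$$u'=\ell\varrho\,\theta,\qquad u''=R\varrho\,v .$$
Then $u=R\varrho\,y$ with $y=(x\theta,v)$, and $du=\ell^qR^{d-q}\varrho^{d-1}d\varrho\,d\theta\,dv$. Relevant points have $\varrho\in[1/2,2]$ and $|v|\le2R^\epsilon$.

Take a smooth compactly supported $\chi_0\ge0$ whose integer translates sum to $1$. Put
$$A_j(u)=\chi(\varrho)\chi_0(v-j),\qquad j\in\mathbb Z^{d-q},\quad|j|\lesssim R^\epsilon .$$
Let $M=1+x+|j|$. Below, $M_*$ denotes $M^{C-2\kappa}$, where $C$ may change from line to line but depends only on $d$. Put
$$P(\theta,v)=\theta\cdot B(x\theta,v),\qquad\Gamma(u)=|u'|+P(\theta,v),\qquad\zeta_m(u)=\Gamma(u)-x\sqrt m .$$

Let $J$ and $h$ be as in Sect. 6.1, and let $u\in\operatorname{supp}A_j$. By (3), both $|mH((u+h)/m)|$ and $\Gamma(u)+\theta\cdot h'$ equal $|u'|+O(J)$. If $|u'|-x\sqrt m=O(J)$, then $R\varrho/\sqrt m=1+O(J/\ell)$. Since $1/R\le M/\ell$, in that case
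$$|mH((u+h)/m)|=|u'+h'+B(y)|+O(J^2/\ell)=\Gamma(u)+\theta\cdot h'+O(J^2/\ell).$$
Hence $g_m(u+h)=\mathbb I\{\zeta_m(u)+\theta\cdot h'\le0\}$ unless $|\zeta_m(u)+\theta\cdot h'|\le CJ^2/\ell$.

Define $\mu_j$ from $A_j$ and $\zeta_m$ as before. Take $T=R\min(x,1/x)$, so that $\ell/M^2\le T\le\min(\ell,R)$. By spherical symmetry, the law of $(\theta\cdot Z',|Z|)$ does not depend on $\theta$. So Lemma 1, applied to $\mu_j$, gives
$$\mathcal R(A_j)\lesssim b+M^4a/\ell. \tag{8}$$

**Step 2: an oscillatory integral.** Write $A_j(u)e^{i\tau\Gamma(u)}=\Pi(u)\int\alpha_\tau(t)e^{it\cdot u}dt$. For $1/\ell\le U\le T$ let $\mathcal T_U=\{\tau:U\le|\tau|\le\min(2U,T)\}$. We claim that
$$\int_{\mathcal T_U}|\alpha_\tau(t)|\,d\tau\lesssim M_*R^{d-q}\ell^{q-1}(\ell U)^{-(q-1)/2}\Big(1+\frac{|t'|}{1+U}\Big)^{-q-1}(1+|t''|)^{-d-1}. \tag{9}$$

First integrate by parts $2d$ times in $u''$. Since $|\tau|\le R$, this gives
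$$\alpha_\tau(t)=(1+|t''|^2)^{-d}\int\tilde A\,e^{i(\tau\Gamma(u)-t\cdot u)}du .$$
Here $\tilde A$ is supported in $\operatorname{supp}A_j$. Its derivatives in $(\varrho,\theta,v)$, up to any order depending only on $d$, are $O(M_*)$ uniformly in $\tau$.

Suppose that $|t'|\notin[U/2,4U]$. Fix $u''$ and use the variable $u'/\ell$. The gradient of the phase is $\ell(\tau\theta-t')+O(UM^2)$, which has length at least $c\ell(U+|t'|)$. The higher derivatives of the phase are $O(\ell U)$. After $q+1$ integrations by parts, the integral is
$$O\big(M_*R^{d-q}\ell^q\,(\ell(U+|t'|))^{-q-1}\big).$$
Since $\mathcal T_U$ has measure at most $2U$ and $\ell U\ge1$, this implies (9).

Now suppose that $U/2\le|t'|\le4U$. Put $\lambda=\ell|t'|$ and $e=t'/|t'|$, and fix $v$. Split the sphere smoothly into two parts, where the part labelled $\pm$ stays away from $\mp e$. The integral over $(\varrho,\theta)$ is the sum of the two terms
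$$\int e^{i\varrho(\ell\tau\mp\lambda-Rt''\cdot v)}I_\pm(\varrho)\,d\varrho,\qquad I_\pm(\varrho)=\int A_\pm(\varrho,\theta)\,e^{\pm i\varrho\lambda(1\mp e\cdot\theta)}\,d\theta .$$
The amplitude $A_\pm$ includes the factor $e^{i\tau P(\theta,v)}$, which does not depend on $\varrho$. As $(1+U)^2\lesssim\ell U\asymp\lambda$, the $\theta$-derivatives of order $l$ of $A_\pm$, $\partial_\varrho A_\pm$ and $\partial_\varrho^2A_\pm$ are $O(M_*\lambda^{l/2})$.

Decompose smoothly into a cap of radius about $\lambda^{-1/2}$ around $\pm e$ and rings of radius about $2^\iota\lambda^{-1/2}$, $\iota\ge1$. Such a ring has measure $O((2^\iota\lambda^{-1/2})^{q-1})$. On it, each $\varrho$-derivative of the exponential costs a factor $O(4^\iota)$. The $\theta$-gradient of the phase has order $2^\iota\lambda^{1/2}$, so each integration by parts in $\theta$ gains a factor $O(2^{-\iota})$. With $q+4$ integrations by parts and the trivial bound on the cap, we obtain
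$$|I_\pm|+|I_\pm'|+|I_\pm''|\lesssim M_*\lambda^{-(q-1)/2}.$$
Two integrations by parts in $\varrho$ then bound each of the two terms by
$$CM_*\lambda^{-(q-1)/2}\big(1+|\ell\tau\mp\lambda-Rt''\cdot v|\big)^{-2}.$$
The last factor has integral $O(1/\ell)$ in $\tau$. Integrating over the bounded range of $v$ proves (9).

**Step 3: summation.** Apply Lemma 3 with $\tau x$ in place of $\tau$ and $\beta=1/2$. This is allowed because $xT\le R$. Together with (9) and Lemma 2 it gives
$$\int_{\mathcal T_U}|\hat\mu_j(\tau)|\,d\tau\lesssim M_*\,nx^q\ell^{-1}(\ell U)^{-q/2}(1+U)^q\lesssim M_*\,\ell\,(\ell U)^{-q/2}(1+U)^q .$$
In the last step we used $nx^q=\ell^2x^{q-2}\le\ell^2M^{q-2}$.

Integration by parts also gives $|\alpha_0(t)|\lesssim M_*R^{d-q}\ell^q(1+|t|)^{-d-1}$. By Lemmas 2 and 3, $|\hat\mu_j(\tau)|\le\hat\mu_j(0)\lesssim M_*\ell^2$. We use this bound for $|\tau|\le1/\ell$.

Summing over $U=2^\iota/\ell\le T$, $\iota\ge0$, we get $a\lesssim M_*\ell$ and
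$$b\lesssim M_*\Big(1+\sum_{U\le1}(\ell U)^{1-q/2}+\sum_{U>1}(U/\ell)^{q/2-1}\Big).$$
The bracket is $O(1)$ for $q\ge3$ and $O(\log n)$ for $q=2$. Insert these bounds in (8). For $\kappa$ large enough the sum over $j$ converges, which proves (iii). □

### 6.3 Proof of Theorem 3

Let $Q_1(u)=1/2-(u-[u])$. The classical expansion of the binomial distribution function is
$$\mathbb P\Big(\frac{U_m-mp}{\sigma_p\sqrt m}\le x\Big)=\Phi(x)+\frac{\varphi(x)}{\sigma_p\sqrt m}\Big(\frac{(1-2p)(1-x^2)}6+Q_1(mp+x\sigma_p\sqrt m)\Big)+O(m^{-1}).$$
It holds uniformly for $p$ in compact subsets of $(0,1)$, see Uspensky [15, Chap. VII] and Esseen [8].

Fix a rational $p_0\in\mathcal P$ with denominator $l$. Choose a compact neighborhood $\mathcal P_0\subset\mathcal P$ of $p_0$ and a nondegenerate compact interval $\mathcal Y$ such that $1<y/\sigma_p<2$ on $\mathcal P_0\times\mathcal Y$. Let $\pi_m=\mathbb P(N_n=m)$. Since $\mathbb EN_n^{-1}=o(n^{-3/4})$, part (i) follows once we prove
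$$\sup_{\mathcal P_0\times\mathcal Y}|F|\ge cR^{-3/2},\qquad F(p,y)=\sum_m\pi_mm^{-1/2}Q_1(mp+y\sqrt m). \tag{10}$$

In this proof $\hat\chi(u)=\int\chi(v)e^{2\pi iuv}dv$. Let $\chi_1$ be a Schwartz probability density with $\hat\chi_1\ge0$ supported in $[-1,1]$. Let $\chi_2$ be a smooth probability density supported in $\mathcal Y$. Put $L=c_1R$, with $c_1>0$ small. We use the inner product of the probability measure $L\chi_1(L(p-p_0))\chi_2(y)\,dp\,dy$ on $\mathbb R^2$.

Put $e_{h,m}=\exp\{2\pi ih(mp+y\sqrt m)\}$. Then
$$\langle e_{h,m},e_{l,m'}\rangle=e^{2\pi i(hm-lm')p_0}\,\hat\chi_1\Big(\frac{hm-lm'}L\Big)\,\hat\chi_2\big(h\sqrt m-l\sqrt{m'}\big). \tag{11}$$
Define
$$g=\sum_{n\le m'\le2n}\pi_{m'}e_{l,m'},\qquad\Lambda=\sum_{n\le m,m'\le2n}\pi_m\pi_{m'}\,\hat\chi_1\Big(\frac{l(m-m')}L\Big).$$
By (11), $\|g\|^2\le\Lambda$. Divide $[n,2n]$ into $O(R)$ intervals, short enough that $\hat\chi_1\ge1/2$ for pairs in the same interval. The Cauchy-Schwarz inequality gives $\Lambda\ge c/R$.

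In $\langle F,g\rangle$ we insert the boundedly convergent Fourier series $Q_1(u)=\sum_{h\ne0}e^{2\pi ihu}/(2\pi ih)$. A term (11) vanishes unless $|hm-lm'|\le L$. This forces $h\ge1$ and $\sqrt{hm}=\sqrt{lm'}+O(1)$. If $h\ne l$, then
$$|h\sqrt m-l\sqrt{m'}|\ge|\sqrt h-\sqrt l|\sqrt{lm'}-C\sqrt h\ge cR\sqrt h .$$
Since $\hat\chi_2$ decays rapidly, these terms contribute $O(R^{-10})$ in total.

If $h=l$, the first factor in (11) equals $1$. Also $l|\sqrt m-\sqrt{m'}|\le c_1$, so the last factor has real part at least $1/2$. Thus all these terms have nonnegative real part. Keeping those with $n\le m\le2n$, we find
$$|\langle F,g\rangle|\ge c\Lambda/R-O(R^{-10}).$$
On the other hand, $|F|$ and $|g|$ are at most $1$, and the complement of $\mathcal P_0\times\mathcal Y$ has measure $O(R^{-10})$. So
$$|\langle F,g\rangle|\le\Lambda^{1/2}\sup_{\mathcal P_0\times\mathcal Y}|F|+O(R^{-10}).$$
Together with $\Lambda\ge c/R$, this proves (10).

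For (ii), note that by right continuity the supremum defining $\mathcal E(N_n,p)$ may be restricted to continuity points $x$ of the distribution function. At such a point the expression is continuous in $p$, by dominated convergence. Hence $\mathcal E(N_n,\cdot)$ is lower semicontinuous. The sets
$$\bigcup_{n\ge j}\{p:\mathcal E(N_n,p)>\eta_nn^{-3/4}\},\qquad j\ge1,$$
are therefore open, and they are dense by (i). Baire's theorem completes the proof. □

### 6.4 Proof of Theorem 4

Take $Y=(\xi_i\xi_j-\delta_{ij})_{i\le j}$, where $\xi_1,\dots,\xi_k$ are independent copies of $\xi$. Then $S_m=G_m-m\mathrm I_k$. The coordinates of $Y$ are uncorrelated, with variance $\sigma^2$ on the diagonal and $1$ off the diagonal. If $\xi$ is proportional to an integer-valued variable with rational variance, then $Y$ satisfies Assumption B.

For (i) take $H(y)=2(\sqrt{1+y_{11}}-1)/\sigma$. With $w=y_{11}/\sigma$, this is $w-\sigma w^2/4+O(|w|^3)$, and (1) gives the stated coefficient. The distance is the length of a vector with entries distributed as $(\xi_1-\xi_2)/\sqrt2$.

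For (ii) and (iii) take
$$H_{ij}(y)=\arcsin\frac{y_{ij}}{\sqrt{(1+y_{ii})(1+y_{jj})}}=y_{ij}-\tfrac12y_{ij}(y_{ii}+y_{jj})+O(|y|^3).$$
Under $\varphi_V$ the diagonal coordinates are centered and independent of the others. So the quadratic term does not contribute to $Q$. The third moment of $\xi_1\xi_2$ is $(\mathbb E\xi^3)^2$, which gives the coefficient in (ii).

Now apply Theorem 1 and (2). Use $K=(-\infty,x]$ for $x\ge\rho$, its complement for $x\le-\rho$, and a cube in (iii).

For (iv) take $H(y)=(\mathrm I_k+y)^{1/2}-\mathrm I_k$ on the space of symmetric matrices with the Frobenius norm. Then $|W_m|=d_m$, $H(y)=y/2+O(|y|^2)$ and $q=k(k+1)/2\ge3$. Theorem 2 and (2) give the result. □
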